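# The Cost of Not Knowing the Next Passenger: A Square-Root Law for Sequentially Fair Ridesharing to a Common Destination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential individual rationality (SIR) and sequential fairness (SF) prescribe how the cost of a shared ride should be revised at each pickup. They do not say which vehicle an arriving passenger should join. We study this online problem for passengers traveling to a common destination in a metric space, when pickups follow the order of arrival and waiting is free. The objective is operating cost plus detour inconvenience.

Suppose vehicles have capacity $c$ and detour sensitivities are observable and lie in $K$ factor-two ranges. We prove that the optimal competitive ratio is $\Theta(\min\{c,\sqrt{Kc}\})$. It is attained by a deterministic, budget-balanced tariff that satisfies SIR and SF, under which each passenger takes the lowest fare quoted to her. The lower bound applies to all randomized policies, fair or not. It is already $\Omega(\sqrt c)$ when every sensitivity equals the operating cost per unit distance. With several destinations and a large common sensitivity, the ratio is $\Omega(c)$.

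We also treat private sensitivities that lie in a known interval meeting $K$ such ranges and are at least the operating cost per unit distance. If the operator may prolong rides and keep a surplus, and SF is dropped, a truthful SIR mechanism with no deficit achieves ratio $O(\sqrt{Kc}+K^2)$.

## 1. Introduction

A shuttle service to an airport or a campus makes two decisions whenever a request comes in. It selects a vehicle, and it revises the fares of the people already assigned to that vehicle. Both decisions are made before the next request is known.

Gopalakrishnan, Mukherjee, and Tulabandhula (2016), henceforth GMT, gave a theory of the second decision. Their SIR axiom forbids a pickup from making anyone worse off. Their SF axiom divides the gain from a pickup according to the inconvenience it causes. For a common destination they characterized all schemes with these properties, and found that one number per pickup remains free: the fraction $\beta$ of the gain that goes to the passengers on board. They treated the first decision only offline, and left open how efficiency, fairness, budget balance, and incentives trade off when future requests are uncertain.

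The two decisions are linked, because fares determine which vehicle a passenger prefers. *We show that the one number left free by sequential fairness is enough to steer passengers into a dispatch whose worst-case efficiency is optimal, up to a constant factor, among all online policies.*

### 1.1. Our Contributions

We use the online version of GMT's allocation problem with totally ordered pickups (Section 2). Costs depend only on distance, and the hindsight optimum respects the same order. Serving everyone alone is $c$-competitive, and we know of no earlier guarantee for this model that improves on that order. A *tier* is a factor-two range of detour sensitivities. The destination is common except in (c), and sensitivities are observable except in (d).

(a) Section 3 introduces the *balance tariff*. It is budget balanced, SIR, and SF, and it is $8\sqrt{Kc}$-competitive with $K$ tiers (Theorem 1). A self-tuning version also covers unlimited capacity. Its cost is at most $34\sqrt K$ times the geometric mean of the no-sharing cost and the hindsight optimum (Theorem 2).

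(b) Section 4 shows that both bounds are optimal up to constants, even for randomized policies that ignore fares. Theorem 3 gives $\Omega(\sqrt c)$ for any fixed positive common sensitivity. Theorem 4 gives $\Omega(\sqrt{Kc})$ for $K\le c$ suitably chosen sensitivities. The instances lie in high-dimensional Manhattan spaces.

(c) The common destination is essential. With individual destinations and one large sensitivity, every online policy has ratio $\Omega(c)$ (Theorem 5).

(d) Section 5 treats private sensitivities in a known interval that meets $K$ tiers and is bounded below by the operating cost per unit distance. We give a truthful SIR mechanism with ratio $O(\sqrt{Kc}+K^2)$ (Theorem 6). It may prolong rides and keep a surplus, and it is not SF, but it never runs a deficit.

### 1.2. Related Work

The closest work is GMT, whose cost model and axioms we adopt. Biswas et al. (2017) study the effect of SIR on profit, and Gopalakrishnan et al. (2018) develop it as a notion of service quality. Cost shares that never increase also appear in Furuhata et al. (2015) and Zhang et al. (2024).

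Lowalekar et al. (2020) prove competitive ratios for reward maximization in multi-capacity ridesharing with known arrival distributions. Shen et al. (2026) study stochastic matching and pricing for pairs of riders. Iwase et al. (2021) give a truthful offline ridesharing mechanism and evaluate its cost experimentally. We minimize cost under arbitrary arrivals.

Two limiting cases of our problem are known. With zero sensitivities and no capacity, it is equivalent up to a constant factor to the infinite server problem of Coester et al. (2017), whose ratio is unbounded (Bienkowski et al. 2020). With detours forbidden and trips of similar length, it becomes online chain partitioning of up-growing orders. There, Felsner (1997) showed that the best deterministic guarantee for width $w$ is $\binom{w+1}{2}$ chains; see also Bosek et al. (2012). Those results do not determine the dependence on capacity, and their movement costs do not grow with the load.

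Several of our ingredients are borrowed. The tariff combines the balancing rule for servers (Manasse et al. 1990) with a price decrement like the increment in Bertsekas's (1988) auction algorithm. Implementing online algorithms through posted prices follows Cohen et al. (2015), and the self-tuning follows Auer et al. (2002). Incremental detour is the regret distance used by Friggstad and Swamy (2014). A request with two indistinguishable servers is a standard lower-bound device (Karp et al. 1990). Our contribution there is a way to compose many such requests so that mistakes accumulate. Section 5 uses Myerson's (1981) payment formula.

## 2. A Model for Online Ridesharing

### 2.1. Routes, Costs, and Policies

Passengers $1,\dots,n$ arrive in this order. Passenger $v$ has a pickup point $S_v$ in a metric space and a detour sensitivity $\alpha_v>0$. Everyone travels to $D$. We normalize the operating cost per unit distance to 1, so a private ride costs $r_v=d(S_v,D)>0$.

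The *incremental detour* of picking up $v$ directly after $u$ is
$$\delta(u,v)=d(S_u,S_v)+r_v-r_u .$$
It is nonnegative, obeys the triangle inequality, and satisfies
$$\delta(u,v)\ge 2(r_v-r_u). \tag{1}$$

A *route* $P=(v_1<\dots<v_s)$, with $s\le c$, starts at $S_{v_1}$, visits the other pickup points in order, and ends at $D$. The detour of $v_l$ is $e_{v_l}=\sum_{k>l}\delta(v_{k-1},v_k)$. The length of the route is $L(P)=r_{v_1}+e_{v_1}$, and $r_v+e_v\le L(P)$ for every $v\in P$. Its *social cost* is
$$\mathrm{SC}(P)=L(P)+\sum_{v\in P}\alpha_ve_v=r_{v_1}+\sum_{l=2}^{s}\mu_{v_l},\qquad \mu_{v_l}=\Big(1+\sum_{k<l}\alpha_{v_k}\Big)\delta(v_{l-1},v_l). \tag{2}$$
We call $\mu_v$ the *marginal cost* of picking up $v$. As in GMT, vehicles are plentiful and there is no charge for waiting.

An *online policy* sees $(S_v,\alpha_v)$ and irrevocably appends $v$ to an existing route or starts a new one. We write SC for its total social cost. OPT is the least social cost of any partition of the passengers into routes, with no fairness requirement. The no-sharing cost is $Z=\sum_v r_v$, so that
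$$\max_v r_v\le \mathrm{OPT}\le Z\le c\cdot\mathrm{OPT}.$$
A policy is *$\rho$-competitive* if $\mathbb E[\mathrm{SC}]\le\rho\,\mathrm{OPT}$ on every fixed input.

**Definition 1.** A *tier* is an interval $[a,2a)$, where $a$ is an integer power of two. We write $K$ for the number of tiers that contain some $\alpha_v$.

Thus $K=1$ for identical sensitivities, and in general $K\le 2+\log_2(\max_v\alpha_v/\min_v\alpha_v)$.

### 2.2. Sequential Individual Rationality and Sequential Fairness

A passenger's *disutility* at a given moment is her payment plus $\alpha_ve_v$, computed as if nobody else will arrive. GMT's requirements on a cost sharing scheme are as follows.

- *Budget balance:* the payments on each route always sum to its length.
- *SIR:* the disutility of $v$ starts at no more than $r_v$ and never increases.
- *SF:* at each pickup, a fraction $\beta\in[0,1]$ of the total decrease in disutility goes to those on board, in proportion to their sensitivities. The newcomer receives the rest.

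Suppose $v$ joins after $u$, and the sensitivities on board sum to $A$. Charge her any fare $f_v$ with
$$\mu_v\le f_v\le r_v, \tag{3}$$
and reduce the payment of each passenger $i$ on board by
$$\alpha_i\delta(u,v)+\frac{\alpha_i}{A}(f_v-\mu_v). \tag{4}$$
Total payments rise by exactly $\delta(u,v)$. The newcomer gains $r_v-f_v\ge0$, and $i$ gains $(\alpha_i/A)(f_v-\mu_v)\ge 0$. Hence all three requirements hold, with $\beta=(f_v-\mu_v)/(r_v-\mu_v)$, or with any $\beta$ if $r_v=\mu_v$. This restates Theorem 6 of GMT. We will let $\beta$ depend on the route so far.

The most obvious fare is the marginal cost. It gives up almost all of the benefit of sharing.

**Example 1.** Take the real line with $D=0$, all $\alpha_v=1$, and $c\ge2$. For a small $\varepsilon>0$, passengers arrive at
$$2,\quad 1+\varepsilon,\quad 2,\quad 1+2\varepsilon,\quad\dots,\quad 2,\quad 1+c\varepsilon .$$
Each is quoted $\mu_v$ for every vehicle and takes the cheapest option. The passenger at $1+i\varepsilon$ joins, for free, the vehicle that has just started at 2. The next passenger at 2 is quoted nearly 6 for every existing vehicle, so she starts a new one. The social cost is $2c$. Using one vehicle for each kind of passenger costs $3+O(c^2\varepsilon)$.

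## 3. The Balance Tariff

In Example 1, newcomers keep diverting a vehicle whose cost has not yet been spread over many riders. Our tariff makes such a vehicle expensive to join, and lowers its price as it fills.

**Definition 2.** The *balance tariff with target $m$*, for an integer $1\le m\le c$, runs a separate fleet for each tier. In the tier $[a,2a)$, let $w=1+2ma$. Every vehicle has a *balance* $b$. It is *open* if $b\ge0$ and it has fewer than $m$ passengers. When $v$ arrives:

1. She is quoted $r_v$ for a new vehicle. For each open vehicle of her tier, she is quoted $b+w\,\delta(u,v)$, where $u$ is its last passenger.
2. She takes a lowest quote $f_v$. The passengers on board, if any, receive the discounts (4).
3. The balance of her vehicle becomes $b_v=f_v-r_v/m$.

A quote bounds her final disutility, and the bound is attained if nobody else joins. The lowest quote is therefore her best worst-case choice.

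**Theorem 1.** *For a common destination in any metric space, the balance tariff is budget balanced, SIR, and SF. Every passenger's inconvenience satisfies $\alpha_ve_v\le 2r_v/m$, and*
$$\mathrm{SC}\le\min\Big\{Z,\ \frac{4Z}{m}+2mK\cdot\mathrm{OPT}\Big\}.$$
*With $m=\lceil\sqrt{c/K}\rceil$, it is $\min\{c,8\sqrt{Kc}\}$-competitive.*

The proof is in Appendix A. Closed vehicles cost $O(Z/m)$ in total, so the difficulty lies with vehicles that never fill. Suppose the last passengers of two such vehicles lie on the same optimal route. The later passenger declined the earlier one's vehicle. Balances must therefore fall along that optimal route, except where the optimum itself pays for a detour. Since open balances are nonnegative, there cannot be many such vehicles.

### 3.1. Choosing the Target Online

The capacity may be a poor guide to how much sharing the demand allows, and it may be infinite. The target can instead be learned from the balances.

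**Theorem 2.** *For a common destination and any $c\le\infty$, there is a deterministic online policy that is budget balanced, SIR, and SF, needs no advance knowledge of $n$, $K$, $Z$, or $\mathrm{OPT}$, and satisfies*
$$\mathrm{SC}\le 34\sqrt{K\cdot Z\cdot\mathrm{OPT}}.$$

For a fixed number of tiers, this is a square-root law. If hindsight can divide the no-sharing cost by $G$, then the policy divides it by $\Omega(\sqrt G)$.

## 4. Lower Bounds for All Online Policies

The bounds in this section hold for randomized policies that know the input distribution, ignore fares, and may exceed the capacity. The proofs are in Appendix B.

### 4.1. Identical Sensitivities

**Theorem 3.** *Let $c\ge1$ and $\alpha>0$. There is a random sequence of $c2^{c-1}$ passengers of sensitivity $\alpha$, with a common destination in $\mathbb R^{c+1}$ under the Manhattan distance, on which every online policy has*
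$$\mathbb E[\mathrm{SC}]\ge \tfrac1{43}\sqrt{\min\{\alpha,1\}\,c}\;\mathbb E[\mathrm{OPT}].$$

Passengers arrive in $c$ rounds. Each could continue either of two optimal routes, and a single coin, revealed after the round, resolves all these choices at once. The coins define a hidden height that is constant along every optimal route. An online vehicle that avoids detours loses a unit of height at about every second pickup. Most passengers lie in a band of width $O(\sqrt c)$. After $O(\sqrt c)$ pickups, a vehicle must therefore be replaced or make detours with many people on board.

### 4.2. Several Tiers

Keeping the tiers apart may look wasteful, since the optimum is free to mix them. In the worst case, mixing gains only a constant factor.

**Theorem 4.** *Let $1\le K\le c$ and $T=\lfloor c/K\rfloor$. There are $K$ sensitivity values and a random sequence of $K^2T2^{T-1}$ passengers, with a common destination in a Manhattan space, on which every online policy has*
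$$\mathbb E[\mathrm{SC}]\ge\tfrac1{400}\sqrt{Kc}\;\mathbb E[\mathrm{OPT}]\qquad\text{and}\qquad \mathbb E[\mathrm{SC}]\ge\tfrac1{110}\,\mathbb E\sqrt{K\cdot Z\cdot\mathrm{OPT}}.$$

**Corollary 1.** *For a common destination, arbitrary metric spaces, and at most $K$ tiers, the optimal competitive ratio is $\Theta(\min\{c,\sqrt{Kc}\})$. This holds with or without randomization, and with or without the requirements of budget balance, SIR, and SF.*

For $K=c$, the instance in Theorem 4 has only $n=c^2$ passengers. Unrestricted sensitivities thus force a ratio of $\Omega(\sqrt n)$, even with uncapacitated vehicles.

### 4.3. Several Destinations

Now let each passenger have her own destination $D_v$. Her detour is the distance she rides minus $d(S_v,D_v)$. Assignments remain irrevocable and pickups remain in arrival order. The policy may schedule dropoffs in hindsight.

**Theorem 5.** *For every $c\ge1$, there is a random sequence of $c^2$ passengers with individual destinations in a Manhattan space, all of sensitivity $2c^2$, on which every online policy has $\mathbb E[\mathrm{SC}]\ge (c/24)\,\mathbb E[\mathrm{OPT}]$.*

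## 5. Private Sensitivities

We return to a common destination. The discounts (4) reward a passenger for exaggerating her sensitivity, and GMT point out that SF conflicts with truthful reporting. We therefore drop SF and let the operator keep a surplus. We also let it *prolong* a ride by driving that passenger alone for an extra distance at the end. This distance counts both as operating cost and as her detour.

**Theorem 6.** *Let $c<\infty$, and let pickup points and the arrival order be public. Suppose the private sensitivities lie in a known interval $[\underline\alpha,\overline\alpha]$ that meets $K$ tiers, with $\underline\alpha\ge1$, and that rides may be prolonged. There is a deterministic online mechanism with the following properties after every arrival.*

*(i) Truthful reporting minimizes each passenger's disutility, whatever the others report.*

*(ii) SIR holds for every truthful passenger.*

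*(iii) Total payments are at least the total operating cost.*

*(iv) Under truthful reports, $\mathrm{SC}=O(\sqrt{Kc}+K^2)\cdot\mathrm{OPT}$.*

For $K\le c^{1/3}$, this matches the order of Theorem 1. The detour guarantee in Theorem 1 lets the operator sell each passenger a fixed detour at a fixed price, which makes reporting truthful. These contracts may lose money on nearly empty vehicles. The mechanism covers such losses in advance from a reserve, which it builds by truthfully forming pairs. The construction and proof are in Appendix C.

## 6. Concluding Remarks

For a common destination, the worst-case loss in online ridesharing comes from not knowing the future. Budget balance, SIR, SF, and letting passengers choose among the quotes add only a constant factor.

Our constants are not optimized, and $8\sqrt{Kc}$ improves on $c$ only for large vehicles. Theorem 3 uses exponentially many passengers and a dimension that grows with $c$. We do not know the best ratio for identical sensitivities as a function of $n$, or in the plane. It also remains open whether Theorem 6 holds without prolonged rides, and how waiting costs change the answer.

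## Appendix A. Proofs from Section 3

### A.1. Two Lemmas

Run the tariff with target $m$ on any subsequence of the passengers. Let $Z'$ be the no-sharing cost of that subsequence, and let $B$ be the total balance of the open vehicles. The quantities $K$ and OPT refer to the whole input.

**Lemma 1.** *The routes produced have social cost at most $4Z'/m+B$, and each of their passengers has $\alpha_ve_v\le2r_v/m$.*

*Proof.* Consider a route $P$ of the tier $[a,2a)$. Number its passengers $1,\dots,s$, where $s\le m$, and let $Z_P=\sum_l r_l$. Each marginal cost is at most $w$ times the incremental detour. By (2) and the update rule for balances,
$$\mathrm{SC}(P)\le r_1+we_1=b_s+Z_P/m. \tag{5}$$

For $l<s$, the vehicle was open after passenger $l$, so $b_l\ge0$. The update rule gives
$$r_s\ \ge\ f_s=b_l+we_l-\frac1m\sum_{l<k<s}r_k\ \ge\ we_l-\frac1m\sum_{l<k<s}r_k. \tag{6}$$
By (1), $r_k\le r_l+e_l/2$ for all $k>l$. Hence (6) yields $we_l\le 2r_l+e_l$, that is, $e_l\le r_l/(ma)$. Since $\alpha_l<2a$ and $e_s=0$, this proves the inconvenience bound.

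Now suppose $s=m$. For $l<s$, (6) and (1) give
$$f_s\ge 2(r_s-r_l)-Z_P/m\ge 2f_s-2r_l-Z_P/m .$$
Thus $f_s\le 2r_l+Z_P/m$, which also holds trivially for $l=s$. Some $l$ has $r_l\le Z_P/m$, so $b_s\le f_s\le 3Z_P/m$.

Every closed vehicle is full or has a negative balance. Summing (5) over all vehicles completes the proof. ∎

**Lemma 2.** *At all times, $B\le 2mK\cdot\mathrm{OPT}$.*

*Proof.* Let $U$ be the set of last passengers of the currently open vehicles. Then $B=\sum_{u\in U}b_u$ and $0\le b_u\le r_u$.

Suppose $u<v$ are in $U$ and in the same tier. When $v$ arrived, the vehicle of $u$ was open, with last passenger $u$ and balance $b_u$. Since $v$ took a lowest quote,
$$b_v+r_v/m=f_v\le b_u+w\,\delta(u,v). \tag{7}$$

Fix a route $P$ of an optimal solution and a tier $[a,2a)$. Write $e^*_u$ for detours on $P$, and let $I_a$ be the total inconvenience of this tier's passengers on $P$. Let $u_1<\dots<u_s$ be the members of $U$ in this tier that lie on $P$. We claim that
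$$\sum_{l=1}^s r_{u_l}\le 2m\big(L(P)+I_a\big). \tag{8}$$

The terms with $l\le m$ contribute at most $mL(P)$. If $s>m$, sum (7) over the consecutive pairs in $u_m,\dots,u_s$. By the triangle inequality, their incremental detours sum to at most $e^*_{u_m}$. Using $b_{u_s}\ge0$ and $b_{u_m}\le r_{u_m}$, we obtain
$$\frac1m\sum_{l>m}r_{u_l}\le r_{u_m}+(1+2ma)e^*_{u_m}\le L(P)+2ma\,e^*_{u_m}.$$
Each of $u_1,\dots,u_m$ has sensitivity at least $a$ and detour at least $e^*_{u_m}$ on $P$. Therefore $ma\,e^*_{u_m}\le I_a$, and (8) follows.

Summing (8) over the $K$ tiers gives at most $2mK\cdot\mathrm{SC}(P)$. Summing over the optimal routes proves the lemma. ∎

### A.2. Proof of Theorem 1

A passenger who starts a vehicle pays $r_v$. One who joins a vehicle pays $f_v\le r_v$, and $f_v\ge w\delta(u,v)\ge\mu_v$. Thus (3) holds, which gives budget balance, SIR, and SF. By (2), it also gives $\mathrm{SC}\le Z$. Lemmas 1 and 2 give the other two bounds.

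Recall that $Z\le c\cdot\mathrm{OPT}$. If $K\le c$ and $m=\lceil\sqrt{c/K}\rceil$, the ratio is at most $4c/m+2mK\le6\sqrt{Kc}+2K\le8\sqrt{Kc}$. If $K>c$, the bound $c$ suffices. ∎

### A.3. Proof of Theorem 2

Run a separate copy of the tariff for each target $m\in\{1,2,4,\dots\}$. Let $B_m$ be the total open balance of copy $m$. When $v$ arrives, set
$$Z_v=\sum_{u\le v}r_u,\qquad \Lambda_v=\max\Big\{\Lambda_{v-1},\ r_v,\ \frac{Z_v}{c},\ \max_m\frac{B_m}{m}\Big\},$$
starting from $\Lambda_0=0$. Send $v$ to the copy whose target $m_v$ is the largest power of two not exceeding $\sqrt{Z_v/\Lambda_v}$. Since $Z_v/c\le\Lambda_v\le Z_v$, we have $1\le m_v\le\sqrt c$. Every route is produced by a balance tariff, so the three axioms hold.

Let $\Lambda=\Lambda_n$. By Lemma 2, $\Lambda\le2K\cdot\mathrm{OPT}$. By Lemma 1,
$$\mathrm{SC}\le4\sum_v \frac{r_v}{m_v}+\sum_mB_m .$$
The first sum satisfies
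$$\sum_v\frac{r_v}{m_v}\le2\sqrt\Lambda\sum_v\frac{r_v}{\sqrt{Z_v}}\le4\sqrt{\Lambda Z}.$$

For the second sum, let $v$ be the last passenger sent to copy $m$. She raises its open balance by at most $r_v$. Since $m^2\Lambda_v\le Z$, the final open balance satisfies
$$B_m\le m\Lambda_v+r_v\le2m\Lambda_v\le2\min\{m\Lambda,\ Z/m\}.$$
Summing two geometric series gives $\sum_mB_m\le8\sqrt{\Lambda Z}$. Altogether, $\mathrm{SC}\le24\sqrt{\Lambda Z}\le34\sqrt{K\cdot Z\cdot\mathrm{OPT}}$. ∎

## Appendix B. Proofs from Section 4

In each proof, we condition on the policy's random bits and treat it as deterministic.

### B.1. A Random Family of Labels

Fix an integer $T\ge1$, put $h=\sqrt T$, and draw $g$ uniformly from $\{-1,1\}^T$. The *labels of round $t$*, for $1\le t\le T$, are the $2^{T-1}$ vectors $y$ with
$$y_i\in\{0,g_i\}\ \ (i<t),\qquad y_t=0,\qquad y_i\in\{-1,1\}\ \ (i>t),$$
listed in lexicographic order. Write $y\to y'$ if $y'$ is obtained from $y$ by changing some entries, possibly none, to zero.

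Let $M(y)=|\{i:y_i=g_i\}|$. Call $y$ *central* if $|M(y)-(T-1)/2|\le h$. The *height* $\psi(y)$ is $M(y)-(T-1)/2$, truncated to $[-h,h+1]$. Any two heights differ by at most $3h$. We use four facts.

**(F1)** For $x\in\{-1,1\}^T$ with $x_t\ne g_t$, obtain $y(t,x)$ from $x$ by zeroing every entry $i\le t$ with $x_i\neq g_i$. Each label of round $t$ equals $y(t,x)$ for exactly one such $x$. Moreover, $y(t,x)\to y(t',x)$ whenever $t\le t'$ and both are defined.

**(F2)** For every $g$, at least three quarters of the labels of each round are central. Indeed, $M$ is distributed over them as $\mathrm{Binomial}(T-1,\frac12)$, and Chebyshev's inequality applies.

**(F3)** If $y\to y'$, then $\psi(y)\ge\psi(y')$. If in addition $y'$ is central, and $y_i=g_i$ and $y'_i=0$ for some $i$, then $\psi(y)\ge\psi(y')+1$.

**(F4)** The lists of labels up to round $t$ do not depend on $g_t$, and neither does the centrality of a label of round $t$. Every label of an earlier round has a nonzero entry in position $t$.

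### B.2. Proof of Theorem 3

Let $T=c$, and let $D$ be the origin of $\mathbb R^{T+1}$. Round by round, one passenger arrives at $(y,T)$ for each label $y$. We identify passengers with their labels. Then $n=T2^{T-1}$, $T\le r_v\le2T$, and
$$\delta(u,v)=2\,|\{i: v_i\ne0,\ v_i\ne u_i\}| .$$
In particular, $\delta(u,v)=0$ exactly when $u\to v$. Also, $M(v)-M(u)\le\delta(u,v)/2$.

*The optimum.* By (F1), the passengers split into at most $2^T$ routes, one for each $x$. Each route has at most $T$ passengers and no detours. Hence $\mathrm{OPT}\le2T\cdot2^T=4n$.

*The online cost.* Put $\kappa=\sqrt{\min\{\alpha,1\}}$. Call a passenger *late* if her vehicle already has at least $h/\kappa$ passengers. For a late passenger $v$ picked up directly after $u$, define
$$X_v=\psi(u)-\psi(v)+\delta(u,v)\ \ge\ \delta(u,v)/2\ \ge\ 0 .$$

Consider a given position in the arrival sequence, in round $t$, and condition on all coins except $g_t$. By (F4), this determines the passenger $v$, her predecessor $u$ if she has one, and whether $v$ is late and central. Suppose she is both. There are three cases.

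- If $\delta(u,v)>0$, then $X_v\ge1$.
- If $u\to v$ and $u$ is also in round $t$, then $u_i=g_i$ and $v_i=0$ for some $i<t$. So $X_v\ge1$ by (F3).
- If $u\to v$ and $u$ is in an earlier round, then $u_t=g_t$ with probability $\frac12$. In that event $X_v\ge1$ by (F3).

Therefore the expected number of late central passengers is at most $2\,\mathbb E\sum_{v\text{ late}}X_v$.

Now fix an online route $P$. Let $\Delta$ be the sum of the incremental detours to its late passengers. By (2),
$$\mathrm{SC}(P)\ge h^2+\alpha(h/\kappa)\Delta\ge\kappa h(h+\Delta).$$
The late passengers of $P$ are consecutive, so their values $X_v$ telescope to at most $3h+\Delta\le3\,\mathrm{SC}(P)/(\kappa h)$. The other passengers of $P$ number at most $2h/\kappa\le2\,\mathrm{SC}(P)/(\kappa h)$.

Summing over routes and using (F2), we get $\frac34n\le8\,\mathbb E[\mathrm{SC}]/(\kappa h)$. Hence
$$\mathbb E[\mathrm{SC}]\ge\tfrac{3}{32}\kappa hn\ge\tfrac3{128}\kappa h\,\mathbb E[\mathrm{OPT}].\qquad∎$$

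### B.3. Proof of Theorem 4

*The passengers.* There are $K$ *epochs*. Each has its own independent vector $g$ and consists of $T$ rounds. Each round consists of $K$ *slots*, numbered $1,\dots,K$. In each slot, one passenger arrives for every label of that round. Each slot is independently *marked* with probability $\frac14$. There are $H=K^2T$ slots and $n=H2^{T-1}$ passengers.

Write $u\prec v$ in either of two cases:

- $u$ is in an earlier epoch than $v$.
- They are in the same epoch, their labels satisfy $u\to v$, and $u$ is either in an earlier round or in an earlier marked slot of the same round.

This relation is a strict partial order. Put $R=2n$ and $\lambda=2c^2H$. Passengers of epoch $k$ have sensitivity $R\lambda^{K-k}$. The destination is the origin of $\mathbb R^{n+H+1}$, and $S_v$ has the following coordinates.

- For each passenger $u$, a coordinate that is 0 if $u\preceq v$, and 1 otherwise.
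- For each slot $\sigma$, a coordinate that is 0 if $\sigma$ is the slot of $v$, or an earlier unmarked slot with the same number as the slot of $v$. Otherwise it is $\lambda^{k-K-1}$, where $k$ is the epoch of $\sigma$.
- A final coordinate equal to $R$.

Thus $R\le r_v\le2R$, and $\delta(u,v)$ is twice the sum of the coordinate increases from $S_u$ to $S_v$. The passenger coordinates contribute 0 to $\delta(u,v)$ if $u\prec v$, and at least 2 otherwise. The point $S_v$ depends only on the coins of earlier rounds and the marks of earlier slots.

*The optimum.* Associate each passenger with the vector $x$ that (F1) gives in her epoch. For each $x$, form $2K$ routes, some possibly empty.

For each slot number $i$, one route takes the passengers of $x$ in unmarked slots numbered $i$. They form a $\prec$-chain along which no slot coordinate increases, so the route has no detours.

For each epoch $k$, one route takes the passengers of $x$ in marked slots of epoch $k$. They also form a $\prec$-chain. Only slot coordinates of epochs up to $k$ can increase along it. So each incremental detour is at most $2H\lambda^{k-K-1}$.

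Every route has at most $KT\le c$ passengers. On a route of the second kind, each marginal cost is therefore at most $cR\lambda^{K-k}\cdot2H\lambda^{k-K-1}=R/c$. Every route costs at most $3R$, and
$$\mathrm{OPT}\le6KR\,2^T=\frac{12Rn}{KT}. \tag{9}$$

*The online cost.* Cut the online routes before every pickup of marginal cost at least $R$. Call the pieces *runs*, and let $Q$ be their number. By (2), $\mathrm{SC}\ge RQ$. All sensitivities are at least $R$, so consecutive passengers $u,v$ of a run satisfy $u\prec v$. Every central passenger $v$ belongs to at least one of four groups.

1. *She is first in her run.* There are $Q$ such passengers.

2. *Her run began in an earlier epoch.* Let $k$ be her epoch. Membership in this group is independent of the mark of her slot. Suppose the slot is marked. A successor in her run would lie in a later slot, so the coordinate of her slot would rise from 0 to $\lambda^{k-K-1}$. Someone on board has sensitivity at least $R\lambda^{K-k+1}$, so that pickup would cost at least $2R$. Hence $v$ ends her run. The expected size of this group is therefore at most $4\,\mathbb EQ$.

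3. *Her predecessor in the run is in the same round.* That predecessor lies in a marked slot. The expected size of this group is at most $n/4$.

4. *Her run began in her own epoch, and her predecessor $u$ is in an earlier round.* Let $t$ be her round, and condition on everything except her epoch's coin $g_t$. By (F4), this determines $u$ and whether $v$ is a central member of this group. With probability $\frac12$, the label of $u$ has entry $g_t$ in position $t$, and then the height drops by at least 1 at $v$. By (F3), heights never rise along a run within its first epoch, so they drop there by at most $3h$ in total. The expected number of central passengers in this group is at most $6h\,\mathbb EQ$.

By (F2), $\frac34n\le\frac14n+(5+6h)\,\mathbb EQ$. Since $h\ge1$,
$$\mathbb E[\mathrm{SC}]\ge\frac{Rn}{22\sqrt T}.$$
Dividing by (9) gives $K\sqrt T/264$, which exceeds $\sqrt{Kc}/400$ because $T\ge c/(2K)$. Finally, $Z\le2Rn$ and (9) give $\sqrt{K\cdot Z\cdot\mathrm{OPT}}\le Rn\sqrt{24/T}$, which proves the second inequality. ∎

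### B.4. Proof of Theorem 5

The $n=c^2$ passengers are the cells $(i,j)$ of a $c\times c$ grid, arriving in lexicographic order. An independent fair coin makes each a *row* passenger or a *column* passenger. Define a strict partial order on the $2n$ stops:

- $S_{ij}\prec S_{i'j'}$ if $(i,j)$ is a row passenger, $i\le i'$, and $j<j'$.
- $S_{ij}\prec S_{i'j'}$ if $(i,j)$ is a column passenger, $i<i'$, and $j\le j'$.
- $S_{ij}\prec D_{i'j'}$ if $i\le i'$ or $j\le j'$.
- $D_{ij}\prec D_{i'j'}$ if $i\le i'$, $j\le j'$, and the cells differ.

Put $R=2n$, which is also the common sensitivity. A stop $p$ has one coordinate for each stop $q$, equal to 0 if $q\preceq p$ and to 1 otherwise. Its final coordinate is $R$ for a pickup and 0 for a dropoff. A passenger's two locations depend only on the coins of earlier passengers.

*The optimum.* Every chain of stops is a shortest path of length at most $2R$. The stops of the row passengers in one row form a chain, as do those of the column passengers in one column. Hence $\mathrm{OPT}\le4cR$.

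*The online cost.* Call passengers $u<v$ *compatible* if $S_u\prec S_v\prec D_u$. Compatible passengers share a row or a column, so a pairwise compatible set lies in one row or one column. If $u$ has no detour, no coordinate increases during her ride. She is then compatible with everyone picked up during it.

Cut each vehicle's sequence of pickups wherever a dropoff intervenes, and on both sides of each passenger with a positive detour. The pieces are pairwise compatible. Each move from a pickup to a dropoff costs at least $R$. So does each positive detour, because distances are integers. There are therefore at most $2\,\mathrm{SC}/R$ pieces.

Now cut the same sequences greedily, starting a new run only when the next passenger would destroy pairwise compatibility. Greedy cutting minimizes the number of pieces, so the number of runs satisfies $Q\le2\,\mathrm{SC}/R$.

Suppose $v$ is not first in her run. This event, and the row or column containing the run, are determined independently of her coin. If her coin disagrees with that direction, the run ends at $v$. Hence $\frac12\mathbb E[n-Q]\le\mathbb EQ$, so $\mathbb EQ\ge n/3$. It follows that $\mathbb E[\mathrm{SC}]\ge Rc^2/6\ge(c/24)\,\mathbb E[\mathrm{OPT}]$. ∎

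## Appendix C. Proof of Theorem 6

If $c<12K$, serve everyone alone. Otherwise put
$$m=\max\{\lceil\sqrt{c/K}\rceil,\,12K\}\le c .$$
Reports are denoted by $\hat\alpha_v\in[\underline\alpha,\overline\alpha]$. Note that $\ln(\overline\alpha/\underline\alpha)\le K$.

### C.1. The Mechanism

Keep a *reserve* $W$, initially 0. Passenger $v$ is in *contract mode* if $W\ge r_v/2$ on her arrival, and in *pairing mode* otherwise. Her mode does not depend on her own report.

*Contract mode.* These passengers are dispatched by the balance tariff with target $m$, using their reports. Here the quotes serve only to select a vehicle. If $v$ starts a new vehicle, subtract $r_v/2$ from $W$. Her ride is prolonged so that her detour is exactly $2r_v/(m\hat\alpha_v)$, which Lemma 1 permits. She pays
$$r_v-\frac{2r_v}{m}\Big(1+\ln\frac{\overline\alpha}{\hat\alpha_v}\Big).$$

*Pairing mode.* The *band* of $v$ is $\lfloor\log_2r_v\rfloor$. She joins the earliest unpaired pairing-mode passenger $u$ of her band for whom
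$$\hat\alpha_u\,\delta(u,v)\le\frac{r_u}{12K}. \tag{10}$$
She pays $r_v$, the vehicle closes, and $r_v/2$ is added to $W$. If there is no such $u$, she starts a vehicle and is unpaired.

Consider a passenger $u$ who starts a vehicle in pairing mode. Let $x_u(z)$ be the detour she would have by now had she reported $z$, with the other reports fixed. Her current payment is
$$r_u-\hat\alpha_ux_u(\hat\alpha_u)-\int_{\hat\alpha_u}^{\overline\alpha}x_u(z)\,dz .$$

### C.2. Truthfulness and SIR

In contract mode, the disutility of $v$ is fixed at
$$r_v+\frac{2r_v}m\Big(\frac{\alpha_v}{\hat\alpha_v}-1-\ln\frac{\overline\alpha}{\hat\alpha_v}\Big).$$
This is minimized at $\hat\alpha_v=\alpha_v$, where it is at most $r_v$. The second member of a pair has disutility $r_v$ regardless of her report.

For a passenger $u$ who starts a vehicle in pairing mode, we first show that $x_u$ is nonincreasing. Take $z<z'$. The executions under these two reports agree until $u$ is paired under $z$, say with detour $\delta$. If (10) also holds for $z'$, she is paired in both executions. Otherwise, from then on,
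$$x_u(z)=\delta>\frac{r_u}{12Kz'}\ge x_u(z').$$

Reporting $\hat\alpha_u$ instead of $\alpha_u$ therefore raises her disutility by
$$\int_{\hat\alpha_u}^{\alpha_u}\big(x_u(\hat\alpha_u)-x_u(z)\big)\,dz\ge0 .$$
Her truthful disutility is $r_u-\int_{\alpha_u}^{\overline\alpha}x_u(z)\,dz$. It starts at $r_u$ and never rises, because each $x_u(z)$ is nondecreasing over time. This proves (i) and (ii).

### C.3. No Deficit

By construction, $W\ge0$. We show that the operator's profit is at least $W$.

In contract mode, the discount and the prolongation of $v$ together cost the operator at most $(2r_v/m)(K+2)\le r_v/2$. A passenger who starts a vehicle thus contributes at least $-r_v/2$ to the profit. One who joins a vehicle adds distance $\delta\le r_v/w\le r_v/2$, so she contributes at least 0.

An unpaired passenger $u$ has $x_u(z)=0$ for all $z\ge\hat\alpha_u$, so she contributes 0. For a pair $(u,v)$, the bound $x_u(z)\le r_u/(12Kz)$ shows that the refund to $u$ and the added distance total at most
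$$\frac{(K+2)r_u}{12K}\le\frac{r_u}4\le\frac{r_v}2 .$$
The pair therefore contributes at least $r_v/2$. This proves (iii).

### C.4. Social Cost

Assume truthful reports. Let $C$ be the social cost of the contract routes before prolongation. By Lemmas 1 and 2, $C\le4Z/m+2mK\cdot\mathrm{OPT}$. Prolongation adds at most $4Z/m$.

A pair $(u,v)$ costs at most $r_u+2r_u/(12K)\le3r_v$. Let $Y$ be the sum of $r_v$ over the second members of all pairs. When the last such passenger $v$ arrived, the reserve was below $r_v/2$. By then it had received $(Y-r_v)/2$ and paid out at most $C/2$. Hence $Y\le C+2\,\mathrm{OPT}$, and the pairs cost at most $3C+6\,\mathrm{OPT}$.

Finally, consider the passengers who remain unpaired and lie on one optimal route $P$. If $u<v$ are two of them in the same band, then (10) failed when $v$ arrived. Writing $e_u^*$ for the detour of $u$ on $P$, we get
$$r_u<12K\alpha_u\delta(u,v)\le12K\alpha_ue^*_u .$$
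This accounts for all but the last of them in each band. The private costs of those last passengers are bounded by a geometric series with sum at most $4L(P)$. So the unpaired passengers cost at most $12K\cdot\mathrm{OPT}$ in total.

Adding these bounds and using $Z\le c\cdot\mathrm{OPT}$ gives
$$\mathrm{SC}=O(c/m+mK)\cdot\mathrm{OPT}=O(\sqrt{Kc}+K^2)\cdot\mathrm{OPT}.$$
This proves (iv). ∎
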